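# The Multiple-Choice Continuous Knapsack Problem: Approximation within a Fraction of One Item in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the multiple-choice continuous knapsack problem $P$ with $n$ groups, $N$ items and nonnegative weights. Ibaraki, Hasegawa, Teranaka and Iwase showed that rounding the LP relaxation takes $O(N\log N)$ time and attains more than half of the optimal value $z^0$. This rounding loses at most the largest item profit $c_{\max}$. We show that the loss can be reduced to $\varepsilon c_{\max}$ while the time remains near-linear in $N$. A randomized algorithm finds, with high probability, a feasible solution of value at least $z^0-\varepsilon c_{\max}$ in an expected number
$$\tilde O\big(N+\min\{n\varepsilon^{-3},\ \varepsilon^{-C}\}\big)$$
of arithmetic operations, where $C$ is a large absolute constant. A scheme with a relative guarantee needs accuracy as fine as $\varepsilon/n$ to give the same error. If the data are rational and the groups have multiplicities written in binary, this error is attained deterministically in time polynomial in the input length and $1/\varepsilon$.

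## 1. Introduction

The subject of this paper is the following problem.

$$P:\quad \text{maximize } z=\sum_{i=1}^n\sum_{j=1}^{m_i}c_{ij}x_{ij}\tag{1.1}$$
$$\text{subject to }\sum_{i=1}^n\sum_{j=1}^{m_i}a_{ij}x_{ij}\le b,\tag{1.2}$$
$$0\le x_{ij}\le1\quad\text{for all } i,j,\tag{1.3}$$
$$\text{at most one of }x_{i1},\dots,x_{im_i}\text{ is positive, for each }i.\tag{1.4}$$

The weights $a_{ij}$ and the capacity $b$ are nonnegative. We write $N=\sum_i m_i$, $c_{\max}=\max c_{ij}$, and $z^0$ for the optimal value.

Ibaraki, Hasegawa, Teranaka and Iwase [9] introduced $P$, which is NP-complete. They obtained the sharp ratio $1/2$ in $O(N\log N)$ time by rounding the LP relaxation, and stated the ratio $3/4$ for breadth-1 search. They also observed that the accuracy improves on large instances. The reason is that rounding affects only one group, and so loses at most $c_{\max}$.

Later work has concentrated on the relative error. Ibaraki [8] attained the ratio $1-\varepsilon$ for $P$ in polynomial time for each fixed $\varepsilon$. For the 0-1 version of $P$, Lawler [12] gave an $O(N\log N+nN/\varepsilon)$ scheme; a recent scheme for its minimization form is in [2]. For the ordinary 0-1 knapsack problem, Chen, Lian, Mao and Zhang [5] reduce approximation to convolution. The resulting exponent of $1/\varepsilon$ is $3/2+o(1)$ when the capacity may be exceeded by a factor $1+\varepsilon$.

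A relative guarantee improves on the rounding bound only if $\varepsilon<c_{\max}/z^0$, and this quotient can be as small as $1/n$. At that accuracy the above time bounds are superlinear in $n$. We therefore ask for a feasible solution with
$$z\ge z^0-\varepsilon c_{\max},\qquad 0<\varepsilon\le 1.\tag{1.5}$$
Errors of this form were studied for scheduling in [4]. After the simplification in Section 2 we have $c_{\max}\le z^0$, so (1.5) also implies $z\ge(1-\varepsilon)z^0$.

We attain (1.5), with probability at least $1-1/N$, in expected time
$$\tilde O(N+n\varepsilon^{-3})\ \ \text{(Theorem 4.3)}\qquad\text{and}\qquad \tilde O(N+\varepsilon^{-C})\ \ \text{(Theorem 8.1)}.$$
Time counts arithmetic operations, comparisons and floors, and $\tilde O$ hides powers of $\log(N/\varepsilon)$. The second bound is our main result. In near-linear time it divides the error bound of rounding by a fixed power of $N$, however many groups there are. To our knowledge neither bound was known. The constant $C$ is large (the proof gives 710). We claim no better dependence on $\varepsilon$ for the relative error on instances with $z^0=O(c_{\max})$.

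For integer weights at most $W$, the 0-1 version can be solved exactly in time $\tilde O(N)+\mathrm{poly}(W)$ [13, 15], because some optimum differs from the LP solution in only $O(W)$ groups. Rounding the data and applying these algorithms does not give (1.5). Suppose that $k$ possible changes each add weight $1+1/(2k)$, that $k$ others each remove weight 1, and that a capacity of $1/2$ is to be filled. To come within $1/4$ of this capacity one must make at least $k$ changes. Their entire effect comes from differences that rounding erases.

Sections 2 and 3 express solutions as changes to a rounded LP solution. Section 4 gives the first algorithm and treats multiplicities. Section 5 shows that the example above is essentially the only obstruction: apart from $\mathrm{poly}(1/\varepsilon)$ exceptions, the necessary changes have weights very close to multiples of one number. Section 6 confines the exceptions to a small set of groups, Section 7 treats the other groups by a sampled LP, and Section 8 gives the second algorithm.

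## 2. Simplification of P

Items with $c_{ij}\le0$ are deleted. The case $b=0$ is trivial, so let $b>0$. To *cut the items at* $A$ is to replace each item having $a_{ij}>A$ by an item of weight $A$ and profit $c_{ij}A/a_{ij}$. Cutting at $b$ does not change the problem. We may thus assume $a_{ij}\le b$, which gives $c_{\max}\le z^0$.

Let $w$ and $S$ be positive integers with $2S\le w$; each algorithm will specify them. For
$$A=b\,2^{-k},\qquad k=0,1,\dots,\lceil\log_2 2n\rceil,\tag{2.1}$$
let $P_A$ be the problem obtained by cutting at $A$. Every solution of $P_A$ is a solution of $P$. In $P_A$ we measure weights, including $b$, in units of $A/w$, and profits, including $z^0$, in units of $c_{\max}/w$. All item weights and profits then lie in $[0,w]$.

In each group, and for each value of $\lfloor c_{ij}\rfloor$, choose one lightest item as the *representative*. A group has at most $w+1$ representatives.

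**Lemma 2.1.** For some $A$ in (2.1) the following hold.

(a) $P_A$ has optimal value $z^0$. It has an optimal solution $x^*$ in which either some item contributes weight more than $w/2$, or at least $w$ of the capacity is unused.

(b) $P_A$ has a solution $x'$ of weight at most $b-S$ and value at least $z^0-2S-4$. At most two variables of $x'$ are fractional. They belong to representatives and are multiples of $1/w$.

**Proof:** By [9, Theorem 2.1], $P$ has an optimal solution $x^*$ with at most one fractional variable. Take the least $A$ in (2.1) with $A\ge\max a_{ij}x^*_{ij}$. Then $x^*$ is a solution of $P_A$, still with at most one fractional variable. Either the maximum exceeds $A/2$, or $A\le b/(2n)$. In the latter case at least $b/2\ge A$ is unused. This proves (a).

In the first case of (a), multiply the variable of the heaviest contribution by $1-2S/w$. This frees weight at least $S$ and loses profit at most $2S$. In the second case no such step is needed. Now round the at most two fractional variables down to multiples of $1/w$, and move them to the representatives of their items. The weight does not increase, and the further loss is at most 4. □

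## 3. LP Relaxation and Changes

We apply the LP algorithm of [9, Sections 3 and 4] to $P_A$. In $O(N\log N)$ time it gives a multiplier $\lambda\ge0$ and the LP value
$$\bar z=\lambda b+\sum_i\mu_i,\qquad \mu_i=\max\big[0,\ \max_j(c_{ij}-\lambda a_{ij})\big].$$
Its primal solution is fractional in at most one group. Round that group to the lighter of its two alternatives, one of which may be to take nothing. We obtain a 0-1 solution $x^0$ whose choice in each group $i$ attains $\mu_i$. Denote the weight and profit of this choice by $a_i^0$ and $c_i^0$, and put $t=b-\sum_i a_i^0\ge0$. Then
$$\bar z-z(x^0)=\lambda t\le w,\qquad\text{and}\quad t\le w\ \text{ if }\lambda>0.\tag{3.1}$$

A *change* of group $i$ replaces its choice by an amount $\xi$ of an item $j$. It is *whole* if $\xi\in\{0,1\}$. It is *partial* if $j$ is a representative and $\xi\in\{1/w,\dots,(w-1)/w\}$. No other changes are considered. The *weight* and *cost* of the change are
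$$a=\xi a_{ij}-a_i^0\in[-w,w],\qquad \rho=\mu_i-\xi(c_{ij}-\lambda a_{ij})=\lambda a-(\xi c_{ij}-c_i^0)\ge0.\tag{3.2}$$

A *plan* $X$ is a set of changes of distinct groups, with total weight $a(X)$ and total cost $\rho(X)$. It is feasible exactly when $a(X)\le t$, and its value is
$$z(X)=z(x^0)+\lambda a(X)-\rho(X).\tag{3.3}$$

**Lemma 3.1.** For the $A$ of Lemma 2.1 we have $\lambda\le4$. Moreover, either $z(x^0)\ge z^0-2S-4$, or there is a plan $X^*$ with at most two partial changes such that
$$0<a(X^*)\le t-S\le w,\qquad \rho(X^*)\le w,\qquad z(X^*)\ge z^0-2S-4.\tag{3.4}$$

**Proof:** The difference $\bar z-z(x^*)$ is at most $w$ by (3.1). It is the sum of nonnegative terms: $\lambda$ times the unused capacity, and one term $\mu_i-x^*_{ij}(c_{ij}-\lambda a_{ij})$ for each group. In the first case of Lemma 2.1(a), one term is at least $\lambda w/2-w$, so $\lambda\le4$. In the second case $\lambda\le1$.

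If $z(x')\le z(x^0)$, the first alternative holds. Otherwise let $X^*$ be the plan leading to $x'$. By (3.3), $\lambda a(X^*)>\rho(X^*)\ge0$. Hence $\lambda>0$, $a(X^*)>0$ and $\rho(X^*)<\lambda t\le w$. The remaining inequalities follow from (3.1) and Lemma 2.1(b). □

Both algorithms below run for every $A$ in (2.1). They return the best feasible solution found, with each $x^0$ among the candidates. In proving their guarantees we may therefore fix the $A$ of Lemma 2.1 and assume that $X^*$ exists.

## 4. Approximate Solutions by Merging

Place the groups at the $n$ leaves of a binary tree with $h$ levels, and give every node $g$ a radius $r_g$. We compute a list of plans at each node. A plan is stored as its weight, its cost, and pointers to the plans from which it was formed.

The *cell* of a plan is $\lfloor a\rfloor$. Its *cost class* is 0 if $\rho\le1/n$. Otherwise it is the integer $k\ge1$ with $(1+1/w)^{k-1}<n\rho\le(1+1/w)^k$.

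**Algorithm MERGE.** Process the nodes from the leaves to the root.

M1: At a leaf, list the empty plan and all changes of its group.

M2: At an inner node, take every pair consisting of one cell of each child. Regard the plans in these cells as points $(a,\rho)$, and list the vertices of the lower convex hull of the Minkowski sum of the two point sets.

M3: At every node, discard the plans with $|a|>r_g$ or $\rho>2w$. From each combination of a cell and a cost class, keep only a lightest and a heaviest plan.

M4: At the root, return the best feasible plan, if there is one. □

Keeping both extremes of an interval is the device of [11] for subset sum. The next lemma, a form of the Shapley–Folkman argument (see [14]), shows that errors do not accumulate within a level.

Say that two plans *cover* a plan $y$ *at price* $r$ if their weights differ by at most 2 and some convex combination of them has weight $a(y)$ and cost at most $r$.

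**Lemma 4.1.** Suppose that $y_i$ is covered at price $r_i$, for $i=1,\dots,k$. One can replace every $y_i$ by one of its two covering plans so that the total cost is at most $\sum r_i$, and the total weight of any interval of indices changes by at most 4.

**Proof:** Start with the convex combinations. If the two plans of a pair have equal weight, take the cheaper one. Scan the indices from left to right, keeping at most one scanned index fractional. When a second fractional index appears, vary the two combinations with their total weight fixed, in a direction that does not increase the cost, until one is integral. At the end, round the remaining index to its cheaper plan.

Immediately after index $i$ is scanned, the prefix $1,\dots,i$ has its original weight. Later only its one fractional index can change. Thus the weight of every prefix changes by at most 2, and that of every interval by at most 4. □

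**Lemma 4.2.** Let $S=8h$ and $w=\lceil(7S+4)/\varepsilon\rceil$. Suppose that, for every node $g$, the part of $X^*$ below $g$ has absolute weight at most $r_g-w$. Then MERGE returns a solution satisfying (1.5).

**Proof:** We modify $X^*$ level by level, beginning with the deepest, so that its part below each processed node belongs to the list of that node.

At an inner node, the union of the plans of the two children lies on or above one of the hulls in M2. It is covered, at its own cost, by two adjacent vertices of that hull. In M3, a plan of cost $\rho$ that passes the first test is covered by the two extremes of its cell and class, at price $(1+1/w)\rho+1/n$. Apply Lemma 4.1 to the nodes of the level in their left-to-right order, once for M2 and once for M3.

The descendants of any node on this level form an interval. Hence the weight below any node changes by at most $8h\le w$ in the whole process. The total cost never exceeds
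$$(1+1/w)^h(\rho(X^*)+h)\le\rho(X^*)+4h\le2w.$$
The plans we follow therefore pass the first test in M3.

The resulting plan $Y$ at the root has $|a(Y)-a(X^*)|\le S$ and $\rho(Y)\le\rho(X^*)+S$. By (3.4) it is feasible. By (3.3) and $\lambda\le4$, its value is at least $z(X^*)-5S\ge z^0-7S-4$. One unit of profit is $c_{\max}/w$, so (1.5) follows. □

To obtain small radii we assign the groups to the leaves at random, as Vaughn [15] does for the exact problem.

**Theorem 4.3.** There is a randomized algorithm that runs in $\tilde O(N+n\varepsilon^{-3})$ time and returns a feasible solution of $P$. With probability at least $1-1/N$ this solution satisfies (1.5).

**Proof:** Take a balanced tree and a uniformly random order of the groups. For a node with $k$ leaves put
$$r_g=2w+w\sqrt{2k\ln(4nN)}.$$
The weight of $X^*$ below this node is the sum of $k$ numbers in $[-w,w]$ sampled without replacement. Its mean lies in $[0,w]$. By Hoeffding's inequality [7], it deviates from the mean by more than $w\sqrt{2k\ln(4nN)}$ with probability at most $1/(2nN)$. There are fewer than $2n$ nodes, so Lemma 4.2 applies with the stated probability.

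The leaves have $O(N+nw^2)$ plans in total. After M3, a node with $k$ leaves has $\tilde O(w\sqrt k)$ cells, each holding $\tilde O(w)$ plans. The lower hull of a Minkowski sum is obtained by merging the edges of the two lower hulls in order of slope. Thus M2 and M3 take $\tilde O(kw^3)$ time at an inner node, and $\tilde O(nw^3)$ time per level. There are $O(\log 2n)$ levels and values of $A$, and $w=\tilde O(1/\varepsilon)$. □

A different tree handles multiplicities. It uses balanced halving in the manner of [10].

**Theorem 4.4.** Suppose that the data are rational and that each listed group has a multiplicity written in binary, its copies being separate groups in (1.4). A feasible solution satisfying (1.5) can be found deterministically in time polynomial in the input length and $1/\varepsilon$. The output states how many copies make each choice.

**Proof:** Let $n$ be the total number of copies. The LP algorithm of [9] scans sorted breakpoints, and the equal breakpoints of all copies can be handled together. Classify the copies into $k$ kinds by their group and their choice in $x^0$, and let $n_i$ be the number of copies of kind $i$. Here $k$ is at most twice the number of listed groups.

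Let $T_l$ be a tree with $\lfloor n_i/2^l\rfloor$ leaves of each kind $i$. Build it by joining two copies of $T_{l+1}$ and then attaching the at most $k$ remaining leaves one at a time. The tree $T_0$ has $O(k\log 2n)$ levels and $O(k\log 2n)$ distinct subtrees.

We distribute the copies, with their changes in $X^*$, so that every occurrence of every $T_l$ has absolute weight at most $(k+2)w$. This holds at the root. At $T_l$, first fill the remaining leaves, whose total absolute weight is at most $kw$. Pair the other copies within each kind, and send one member of each pair to each half. Greedy choices keep the difference between the two halves at most $2w$. Each half then has absolute weight at most $\big((k+2)w+kw+2w\big)/2=(k+2)w$.

Consequently Lemma 4.2 applies with $r_g=(2k+3)w$ at all nodes. Identical subtrees have identical lists, which are computed once. All lists and all numbers have polynomial size. The output counts are obtained by passing multiplicities down the pointers. □

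## 5. Structure of Nearly Optimal Plans

MERGE spends $\mathrm{poly}(1/\varepsilon)$ time on every group. To avoid this we need a description of plans with many changes. In Sections 5–8, $w$ exceeds a sufficiently large absolute constant, and
$$\tau=w^{-100},\quad \delta=\frac{\tau}{10w},\quad J=36w^3,\quad \eta=\frac{\delta}{J},\quad K=\frac{w^{13}}{\tau}.\tag{5.1}$$
Let $Q$ be the set of multiples of $\delta$ in $[1/2,w]$.

For $q\in Q$, a whole change is *$q$-light* if $\rho\le\tau$ and
$$a=qu+v,\qquad u\text{ an integer},\quad -\tau\le v<\tau.$$
Its *label* $u$ and *residual* $v$ are unique, and $|u|\le2w$. A *cycle* is a nonempty set of at most $4w$ $q$-light changes whose labels sum to zero. The absolute weight of a cycle is at most $4w\tau\le1$.

The first lemma is the usual walk behind proximity bounds [6, 15].

**Lemma 5.1.** A set of $q$-light changes with label sum $I$ can be split, in linear time, into cycles and at most $|I|+6w$ leftover changes. The leftovers have nonzero labels, and all but at most $4w$ of them have the same sign.

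**Proof:** Each change of label zero is a cycle. Walk on the integers from 0, adding an unused positive label when the position is at most 0 and an unused negative label otherwise. The position stays in $(-2w,2w]$. Whenever a position repeats, remove the closed part of the walk as a cycle.

Stop when the required sign is unavailable. The remaining walk has fewer than $4w$ steps. The unused labels have one sign, and their sum has absolute value at most $|I|+2w$. □

A *drift set* is a set of at most $J$ changes whose total weight has absolute value in $[\eta,1]$. Many disjoint drift sets allow the weight to be adjusted freely. Their absence forces arithmetic structure. An alternative of this kind, proved by Fourier analysis, is used for 0-1 knapsack in [5, Lemma 3.2]. We need a version for weights of both signs, and give an elementary proof.

**Lemma 5.2.** Suppose that a set of changes contains no drift set. After deleting $O(w^{11}/\tau)$ of them, one of the following holds.

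(i) For some $q\in Q$, every remaining weight is at distance less than $\tau$ from $q\mathbb Z$.

(ii) Every remaining weight has absolute value less than $\tau$ or greater than $1/2$, and those of the second kind all have the same sign.

**Proof:** Divide $[-w,w]$ into intervals of length $\eta/J$. Delete the changes in intervals containing fewer than $J$ changes. This deletes $O(wJ^2/\eta)=O(w^{11}/\tau)$ changes.

Choose one weight in each remaining interval as its *center*. A sum of at most $J$ centers, with repetition allowed, is within $\eta$ of the weight of a set of at most $J$ distinct changes. Therefore
$$\text{every such sum has absolute value}<2\eta\ \text{ or }>1-\eta.\tag{5.2}$$
Let $\Gamma$ be the set of centers of absolute value greater than $1-\eta$. The weights in the intervals of all other centers have absolute value less than $3\eta<\tau$. If $\Gamma$ does not contain both signs, (ii) holds. Assume that it does.

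*Negatives of centers.* Given $\alpha\in\Gamma$, choose $\beta\in\Gamma$ of the opposite sign. Walk for $4w$ steps from 0, adding the positive one when the position is at most 0 and the negative one otherwise. All positions lie in $(-w,w]$, so two of them differ by less than $1/2$. By (5.2),
$$|k\alpha+l\beta|<2\eta\qquad\text{for some integers }k,l\ge0\text{ with }1\le k+l\le4w.$$
Here $k\ge1$, since $|\beta|>1-\eta$. Hence $-\alpha$ is within $2\eta$ of a sum of at most $4w$ centers.

Call a sum of terms from $\Gamma\cup(-\Gamma)$ a *signed sum*. A signed sum with at most $9w^2$ terms is within $18w^2\eta$ of a sum of at most $J$ centers. Thus (5.2) gives
$$|s|\le\delta\ \text{ or }\ |s|>3/4\qquad\text{for every signed sum $s$ with at most $9w^2$ terms.}\tag{5.3}$$

*A common divisor.* Let $q_0$ be the least value greater than $3/4$ of a signed sum with at most $4w$ terms. Then $q_0\le w$. For $\alpha\in\Gamma$, let $u$ be an integer nearest to $\alpha/q_0$, and put $r=\alpha-uq_0$. We have $|u|\le2w$ and $|r|\le q_0/2$, and $r$ is a signed sum with at most $1+8w^2$ terms.

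Order these terms so that all partial sums lie in $(-w,w]$. To do so, use the sign rule above until the required sign is unavailable; the remaining terms then lead monotonically to $r$. Divide $(-w,w]$ into $4w$ intervals of length $1/2$. Starting with the partial sum 0, skip to the last partial sum in the current interval, retain the next term, and repeat.

At most $4w$ terms are retained and at most $4w$ segments are skipped. Each skipped segment has absolute sum less than $1/2$, hence at most $\delta$ by (5.3). The sum $r'$ of the retained terms therefore satisfies
$$|r-r'|\le4w\delta,\qquad |r'|\le q_0/2+4w\delta<q_0.$$
The minimality of $q_0$ and (5.3) give $|r'|\le\delta$. Hence $|r|\le5w\delta$.

Round $q_0$ down to a multiple $q$ of $\delta$. Then $q\in Q$. Every weight in the interval of $\alpha$ is within $5w\delta+2w\delta+\eta/J<\tau$ of $uq$. This proves (i). □

**Theorem 5.3.** For some $q\in Q$, the plan $X^*$ has a subset $X_1$ with $|a(X_1)-a(X^*)|\le1$ that is the disjoint union of

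(a) at most $K$ changes, called *free*, and

(b) cycles whose absolute weights sum to at most $4w$.

**Proof:** Set aside the partial changes and the changes of cost greater than $\tau$. There are at most $2+w/\tau$ of them. From the rest remove a maximal family of disjoint drift sets. Apply Lemma 5.2 to what remains, and also set aside the changes it deletes. The total number set aside is $M=O(w^{11}/\tau)$.

In case (i) of that lemma, split the remaining changes by Lemma 5.1. In case (ii), take $q=1$, regard each change with $|a|<\tau$ as a cycle, and regard the others as leftovers. In both cases each leftover has absolute weight at least $1/4$, and all but at most $4w$ leftovers have the same sign.

We have partitioned $X^*$ into *pieces*: drift sets, cycles, single changes set aside, and single leftovers. Call drift sets and cycles *small*. Their absolute weights are at most 1. Put $T=a(X^*)\in(0,w]$, and consider three cases.

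1. The positive small pieces have total weight at least $w$. Take them one at a time until their weight first reaches $T$.
2. The negative small pieces have total weight at most $-w$. Take positive pieces of any kind until their weight lies in $[T,T+w]$. This is possible because all pieces together have weight $T$. Then add negative small pieces until the weight is at most $T$.
3. Neither condition holds. Take all pieces.

Let $X_1$ consist of the pieces taken, and declare every change outside its cycles free. In each case $|a(X_1)-T|\le1$.

In cases 1 and 2, the absolute weights of the pieces taken sum to at most $4w$. At most $4w/\eta$ of these pieces are drift sets or leftovers. There are therefore at most $M+4wJ/\eta\le K$ free changes.

In case 3, the absolute weights of the small pieces sum to at most $2w$. The drift sets thus contain at most $2wJ/\eta$ changes. The total weight of the leftovers has absolute value at most $3w+wM$, so their number is at most
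$$4w+4(3w+wM+4w^2)=O(w^{12}/\tau).$$
Again there are at most $K$ free changes. □

## 6. Construction of a Kernel

We next select a set $G$ of groups, the *kernel*, in which all free changes can be made. Put $D=w^3K$. Define cost classes as in Section 4, with $K$ in place of $n$. Only $O(w\log w)$ classes contain costs at most $w$.

**Algorithm KERNEL.**

K1: For each cell and each of these cost classes, consider the groups having a whole change in that cell and class. Rank them by their lightest such change, and put the first $D$ into $G$. Do the same in decreasing order of their heaviest such change.

K2: The *type* of a representative $j$ of group $i$ is $(\lfloor a_{ij}\rfloor,\lfloor c_{ij}\rfloor,\lfloor a_i^0\rfloor,\lfloor c_i^0\rfloor)$. For each type, put into $G$ any $D$ groups having a representative of that type.

Whenever fewer than $D$ groups are available, take all of them. □

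This takes $\tilde O(N)$ time by sorting, and
$$|G|\le\kappa:=w^5D=w^{21}/\tau.\tag{6.1}$$

**Lemma 6.1.** For some $q\in Q$ there is a plan $X_2$ consisting of free changes, all in groups of $G$, and cycles whose absolute weights sum to at most $4w$. It satisfies
$$|a(X_2)-a(X^*)|\le7,\qquad \rho(X_2)\le\rho(X^*)+22.$$

**Proof:** Start from $X_1$ and move its free changes outside $G$ into $G$, one at a time.

For a whole change, K1 provides $D$ kernel groups with a change in the same cell and class that is no heavier. It also provides $D$ with such a change that is no lighter. Use the former if the total weight error of the previous whole replacements is positive, and the latter otherwise. This error stays in $[-1,1]$. All whole replacements together increase the cost by at most $\rho(X^*)/w+K/K\le2$.

For a partial change, K2 provides $D$ kernel groups with a representative of the same type. Using the same amount $\xi$ alters the weight and the profit by less than 2 each. By (3.2) and $\lambda\le4$, it alters the cost by at most 10. This occurs at most twice.

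It remains to find an available group among the $D$ provided. At most $K$ of them hold free changes. If one of the others is unchanged, use it. Otherwise at least $(D-K)/(4w)$ distinct cycles meet these groups. One of those cycles has absolute weight at most
$$\frac{16w^2}{D-K}\le\frac1K.$$
Delete it and use a group that it releases. At most $K$ cycles are deleted, so these deletions alter the weight by at most 1 and do not increase the cost.

Including Theorem 5.3, the weight error is at most $1+1+4+1=7$. The cost increases by at most $2+20$. □

## 7. LP Relaxation outside the Kernel

Outside $G$ only $q$-light changes are needed. We record their labels as an additional coordinate, an idea also used for exact bounded knapsack in [16]. Represent a $q$-light change by the vector $(\tau u,v,\rho)$. All its coordinates have absolute value at most $\sigma=2w\tau$.

Let $Z_{iq}$ be the convex hull of 0 and these vectors for group $i$, and put
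$$Z_q=\sum_{i\notin G}Z_{iq}\subset\mathbb R^3.$$
Distances are taken in the maximum norm. If $Z$ is a polytope with support function $f(\theta)=\max_{y\in Z}\theta\cdot y$, duality gives
$$\operatorname{dist}(p,Z)=\max_{\|\theta\|_1\le1}\big(\theta\cdot p-f(\theta)\big).\tag{7.1}$$

We need these distances for every $q$ and for many points $p$. As in the sampling of dual prices for packing programs [1], we estimate them from a small part of the input. Put
$$B=w^{23},\qquad \pi=\min\{1,\ C_0w^{24}\tau\ln(Nw)\},$$
where $C_0$ is a sufficiently large constant. Sample each group outside $G$ independently with probability $\pi$, and let
$$\hat Z_q=\pi^{-1}\sum_{i\text{ sampled}}Z_{iq}.$$

**Lemma 7.1.** With probability at least $1-1/N$,
$$|\operatorname{dist}(p,Z_q)-\operatorname{dist}(p,\hat Z_q)|\le1\qquad\text{for all }q\in Q\text{ and }\|p\|_\infty\le B.$$

**Proof:** We may assume $\pi<1$. Let $f$ and $\hat f$ be the two support functions for a fixed $q$. The maximum in (7.1) is nonnegative, and $\theta\cdot p\le B$. We can therefore replace $f$ by $\min(f,B)$ without changing the maximum, and likewise for $\hat f$.

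Fix $\theta$. Then $f(\theta)$ is a sum of one term in $[0,\sigma]$ for each group. If $f(\theta)\le2B$, Bernstein's inequality gives
$$\Pr\big[|\hat f(\theta)-f(\theta)|>1/2\big]\le2\exp\big(-\pi/(18\sigma B)\big).$$
If $f(\theta)>2B$, apply the same inequality to a subsum lying in $[B+1,2B]$. It shows that $\hat f(\theta)\ge B$, with the same bound on the failure probability. In both cases the truncated functions differ by at most $1/2$.

Both support functions are $N$-Lipschitz in the $\ell_1$ norm, because $\pi\ge\sigma$. Take a $1/(4N)$-net of the unit $\ell_1$ ball with $O(N^3)$ points. We have $|Q|=O(w^{102})$ and $\pi/(\sigma B)=\frac12C_0\ln(Nw)$. A union bound over the net and over $Q$ now shows that, with the stated probability, the truncated functions differ by at most 1 everywhere. □

**Lemma 7.2.** Let $Z\subset\mathbb R^3$ be a polytope given by an oracle that maximizes linear functions. Suppose that the coordinates of $p$ and of the points of $Z$ are bounded by a fixed polynomial in $Nw$. With $\tilde O(1)$ calls and operations, one can find a convex combination of at most four oracle answers whose distance from $p$ is at most $\operatorname{dist}(p,Z)+1$.

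**Proof:** Apply the center-of-gravity method to the concave maximization (7.1). An oracle answer $y$ at $\theta$ supplies both the value and the supergradient $p-y$. In dimension three, for a function bounded in absolute value by $R$, the error after $k$ steps is at most $2R(1-1/e)^{k/3}$ [3, Theorem 2.1]. Thus $O(\log Nw)$ steps give error at most 1.

Let $Z'$ be the convex hull of the answers. The same sequence of queries and answers is a valid run for $Z'$. Hence $\operatorname{dist}(p,Z')$ exceeds the best value found by at most 1, and so is at most $\operatorname{dist}(p,Z)+1$. A nearest point of $Z'$ is found by a linear program of logarithmic size. Carathéodory's theorem reduces its representation to four points. □

**Lemma 7.3.** Lemma 7.2 can be applied to $\hat Z_q$, for all $q\in Q$ and all integer points $p\in[-B,B]^3$, in total expected time $\tilde O(N+w^{171})$.

**Proof:** The light changes of label zero, and their vectors, do not depend on $q$. For each sampled group, form the convex polygon spanned by these vectors and 0. Also form the Minkowski sum of these polygons. Binary search maximizes a linear function over any of them. We break ties lexicographically, so that the maximizer of the sum is the sum of the maximizers.

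Let $n_q$ be the number of $q$-light changes with nonzero label in sampled groups. To answer a query for $\hat Z_q$, start from the maximizer of the summed polygon. For each group having such a change, subtract the maximizer of its polygon and add the maximizer of $Z_{iq}$. Then divide by $\pi$. This takes $\tilde O(1+n_q)$ time.

A given change has a given nonzero label for at most $2\tau/\delta+1=O(w)$ values of $q$. It therefore contributes to $O(w^2)$ of the numbers $n_q$, and these contributions can be listed directly. Thus $\mathbb E\sum_q n_q=O(\pi Nw^2)$.

There are $O(B^3)=O(w^{69})$ points $p$. Apart from the $\tilde O(N)$ preparation, the expected time is
$$\tilde O\big(w^{69}(|Q|+\pi Nw^2)\big)=\tilde O(w^{171}+Nw^{95}\tau)=\tilde O(w^{171}+N).\qquad\square$$

## 8. Approximate Solutions in Near-Linear Time

Let $S=25$, and let $w$ be the larger of $\lceil200/\varepsilon\rceil$ and the absolute constant required in Section 5. Put $\gamma=\delta/w^{20}$, so that $\kappa\gamma=1/10$.

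In each kernel group retain all partial changes. Among the whole changes, retain a cheapest one for each value of $\lfloor a/\gamma\rfloor$. Both $q$ and $\tau$ are multiples of $\gamma$. Hence replacing a $q$-light change by its retained counterpart preserves lightness, the label and $\lfloor v/\gamma\rfloor$.

**Algorithm APPRX.**

A1: Run KERNEL and draw the sample of Section 7. For each $q\in Q$, *accept* an integer point $p\in[-B,B]^3$ if Lemma 7.2 finds a point of $\hat Z_q$ within distance 3 of it.

A2: For each $q$, run a dynamic program over the kernel groups. Each group makes no change, or makes one retained change in one of two modes:

- In *free mode* the change contributes $(0,\gamma\lfloor a/\gamma\rfloor)$.
- In *light mode*, allowed only for a $q$-light change, it contributes $(u,\gamma\lfloor v/\gamma\rfloor)$.

For each attainable total $(U,s)$, store a choice of minimum cost $r$.

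A3: Consider all $q$, all stored triples $(U,s,r)$, and all accepted points $p=(p_1,p_2,p_3)$ such that
$$|\tau U+p_1|\le1,\qquad s+p_2\le t-15.\tag{8.1}$$
Choose a combination maximizing the *score* $\lambda(s+p_2)-(r+p_3)$. If there is none, halt.

A4: For this one pair $(q,p)$, apply Lemma 7.2 to the full set $Z_q$. Reduce the resulting convex combination of plans to one that has the same vector and is fractional in at most three groups. Make no change in those groups.

A5: Apply Lemma 5.1 to the union of the changes from A4 and the light-mode changes of the chosen kernel plan. Discard the leftovers. Return the cycles together with the free-mode changes, if this plan is feasible. □

The reduction in A4 is the usual elimination. While four groups are fractional, select two alternatives with positive coefficients in each. The four difference vectors in $\mathbb R^3$ are linearly dependent. Move along a dependence until a coefficient vanishes. Initially each group has at most four positive coefficients, so this takes $O(N)$ operations.

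**Theorem 8.1.** There is an absolute constant $C$ such that APPRX, run for all $A$ in (2.1), takes expected time $\tilde O(N+\varepsilon^{-C})$. The best solution found is always feasible in $P$. With probability at least $1-1/N$ its value is at least $z^0-\varepsilon c_{\max}$.

**Proof:** Assume the event of Lemma 7.1.

*A combination with a high score exists.* Take $q$ and $X_2$ from Lemma 6.1. Give its free changes the free mode, and the kernel changes of its cycles the light mode. Passing to retained changes shows that A2 stores the corresponding state $(U,s)$, at a cost $r$ no greater than the kernel cost of $X_2$.

The changes of $X_2$ outside $G$ give a point $y\in Z_q$. All labels in the cycles sum to zero, so $y_1=-\tau U$. The residuals in the cycles sum to the total weight of the cycles. By (6.1),
$$|y_1|\le2w\tau\kappa=2w^{22},\qquad |y_2|\le4w+\tau\kappa,\qquad 0\le y_3\le w+22.$$
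A nearest integer point $p$ therefore lies in $[-B,B]^3$. Its distance from $\hat Z_q$ is at most $3/2$, so it is accepted.

The weight $a(X_2)$ is the weight of the free changes plus the sum of all residuals in the cycles. Rounding in A2 alters this by at most $\kappa\gamma=1/10$. Hence
$$|s+p_2-a(X^*)|\le8,\qquad r+p_3\le\rho(X^*)+23.$$
Since $a(X^*)\le t-25$, this combination satisfies (8.1). Since $\lambda\le4$, the score selected in A3 is at least
$$\lambda a(X^*)-\rho(X^*)-55.\tag{8.2}$$

*The selected combination is realized.* Let $q,U,s,r,p$ now denote the selection of A3. Acceptance and Lemma 7.1 give $\operatorname{dist}(p,Z_q)\le4$. Step A4 first finds a point within distance 5 of $p$. Omitting three groups moves it by at most $3\sigma\le1$, so the integral plan has a vector within distance 6 of $p$.

By (8.1), the label sum $I$ in A5 satisfies $\tau|I|\le7$. Discarding the leftovers therefore alters the sum of the residuals by at most $\tau(|I|+6w)\le8$, and does not increase the cost. The remaining labels sum to zero. The final plan $Y$ thus satisfies
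$$|a(Y)-(s+p_2)|\le\tfrac1{10}+6+8\le15,\qquad \rho(Y)\le r+p_3+6.$$
It is feasible by (8.1). By (3.3), (8.2) and (3.4),
$$z(Y)\ge z(X^*)-55-4\cdot15-6\ge z^0-175.$$
One unit of profit is at most $\varepsilon c_{\max}/200$, which proves the guarantee.

*Time.* Step A1 is covered by Section 6 and Lemma 7.3. Selecting the retained changes takes $\tilde O(N+\kappa w^2)$ time. For each of the $O(w^{102})$ values of $q$, Step A2 has $O(w^{121})$ stages, $O(w^{365})$ states and $O(w^{122})$ retained changes per stage. Steps A2 and A3 therefore take $O(w^{710})$ time.

An oracle call in A4 is a scan of the whole changes, so A4 and A5 take $\tilde O(N)$ time. There are $O(\log 2n)$ values of $A$, and $w=O(1/\varepsilon)$. □

Choosing between Theorems 4.3 and 8.1 gives the bound in the abstract. Taking $\varepsilon=N^{-1/C}$ gives the following.

**Corollary 8.2.** In expected time $\tilde O(N)$ one can find a feasible solution of $P$ whose value, with probability at least $1-1/N$, is at least $z^0-c_{\max}N^{-1/C}$. □

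## 9. Conclusion

The loss of one item incurred by LP rounding can be reduced to an arbitrarily small fraction of one item. The extra time is polynomial in the reciprocal of that fraction and, up to logarithms, independent of the size of the instance. This holds even though a nearly optimal solution may differ from the LP solution in a constant fraction of the groups. Apart from a kernel, those differences are described by one arithmetic progression and a three-dimensional linear program.

We have not tried to minimize $C$, and no computational experiments are reported. It remains open whether the exponent 3 of Theorem 4.3 can be attained without the factor $n$, and whether Theorem 8.1 has a deterministic counterpart. The extension proposed in [9], in which group $i$ may use up to $k_i$ items, is not covered by our proofs.
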